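# The Price of Depth in Solving Inverse Problems with Linear Networks: Tight Iteration Bounds for Gradient Descent with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep linear network trained with weight decay on an underdetermined inverse problem learns to invert the measurements on the signal subspace and to ignore the orthogonal directions. Laus et al. bounded the time this takes by a logarithm of the width, and left open whether depth shortens it. We ask: *how many iterations are needed when the step size and the weight decay are tuned optimally?* We prove lower and upper bounds that match up to universal constants. For plain gradient descent, depth is a cost. A wide network of depth $L$ needs of order $\varepsilon^{-(3-2/L)}\log(1/\varepsilon)$ iterations to reach accuracy $\varepsilon$, and at moderate widths the count is proportional to depth times width. A logarithmic dependence on the width is therefore impossible. The proof of Laus et al. analyzes a different iteration, with layer-dependent step sizes, and we show that their horizon is optimal for that iteration in depth, accuracy and width.

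## 1 Introduction

When training signals lie in a low-dimensional set, the data say nothing about most input directions. In those directions a randomly initialized network simply passes noise through its weights. Weight decay erases this part of the initialization, but it also pulls the network away from the data. This paper determines how long it takes to obtain the first effect while keeping the second small.

We use the model of Laus, Parkinson, Charisopoulos, Krahmer and Willett [1]. The columns of $X\in\mathbb R^{d\times n}$ span an $s$-dimensional subspace, and $Y=AX$ with $A\in\mathbb R^{m\times d}$. A network $W_{L:1}=W_L\cdots W_1$ of depth $L\ge2$ and hidden width $d_w$ is trained by

$$W_\ell(t+1)=(1-\eta\lambda)W_\ell(t)-\eta\,\nabla_{W_\ell}\tfrac12\|W_{L:1}(t)Y-X\|_F^2. \tag{GD}$$

The goal is the oracle map $W_\star=XY^\dagger$. If $P$ projects onto $\operatorname{range}(Y)$, the distance to $W_\star$ splits into a reconstruction error and an off-subspace error:

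$$\operatorname{on}(t)=\|(W_{L:1}(t)-W_\star)P\|,\qquad \operatorname{off}(t)=\|W_{L:1}(t)P^\perp\|.$$

The main theorem of [1] gives a reconstruction error of order $\gamma$, and an off-subspace error polynomially small in $d_w$, after

$$T\asymp L\kappa^2\gamma^{-1}\sqrt{d/m}\,\log d_w \tag{1}$$

iterations, where $\kappa$ is the condition number of the data. Experiments there suggest that deeper networks remove the off-subspace error faster, and explaining this is left as an open problem.

That theorem is stated for (GD), but it is proved after dividing each layer by its initial standard deviation [1, Section 4.2]. This change of variables preserves the loss but not the iteration. It gives the first layer the step size $\eta/m$ and the other layers $\eta/d_w$. We call the result the *rescaled iteration*.

Our contributions are the following.

1. We find the complexity of optimally tuned (GD) up to universal constants (Theorem 2.3). It has two width regimes, and it increases with depth in both.
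2. We determine the off-subspace error along the whole trajectory (Theorem 2.5). At fixed hyperparameters depth does help, but only down to the level $\sqrt{m/d_w}$.
3. We show that oracle-level robustness to noise costs a number of iterations polynomial in $d/s$ (Corollary 3.1).
4. We extend the lower bounds to arbitrarily large step sizes and to layerwise hyperparameters (Theorem 4.1). The horizon (1) cannot be attained by (GD). For the rescaled iteration it cannot be improved in $L$, $\gamma$ or $d_w$.

### 1.1 Related work

*Time scales of weight decay.* Besides [1], the closest work is that of Lewkowycz and Gur-Ari [2]. They derive the gradient flow of infinitely wide homogeneous networks, in which the output is damped at rate $L\lambda$ and the tangent kernel at rate $2(L-1)\lambda$. Our exponent for wide networks can be guessed from their equation. That equation sends the network to zero, so it does not describe our other regime, in which the network leaves the kernel approximation and keeps fitting the data.

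Lyu et al. [3] and Boursier et al. [4] study the late phase of gradient flow in the limits of large initialization and vanishing weight decay, respectively. Xu, Vardi and Safran [5] bound the delay before generalization for one-layer models. Kim [6] derives exact relaxation equations for deep networks. To our knowledge, no earlier work gives matching bounds for a deep network after optimizing over the hyperparameters.

*Gradient descent for deep linear networks.* Depth can accelerate the fitting of the data in some settings [7, 8], while the sharpness of interpolating networks grows with depth [9]. We borrow three tools. The comparison with a damped initialization follows [1], which builds on Du and Hu [10]. The decay of layer imbalances under weight decay is known [11], and the calculus of approximately balanced products is from Arora et al. [12]. The exact decay of the off-subspace part of the first layer is used in [1] for an upper bound.

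### 1.2 Notation and basic constructions

For matrices, $\|\cdot\|$ is the operator norm. Empty products and zeroth powers are identities. Let $\sigma_1\ge\dots\ge\sigma_s>0$ be the singular values of $Y$, and put

$$\kappa=\sigma_1/\sigma_s,\qquad N=d_w/m,\qquad r=\sqrt{d/m},\qquad \bar\varepsilon=\varepsilon/r.$$

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $c$ involve only **universal** constants. Constants in $O$, $\Omega$ and $\Theta$ may depend on $(L,s,\kappa,r)$, and on the parameter $K$ of Theorem 4.1. The letter $Q$ denotes a sufficiently large constant depending on the same quantities, and $o(1)$ tends to zero uniformly as $Q\to\infty$. "With high probability" means with probability $1-O(e^{-cm})$.

## 2 Main result

We keep the two assumptions of [1] and add $m\ge2s$.

**Assumption 2.1 (Restricted isometry).** We have $2s\le m\le d$, and $0.9\|x\|^2\le\|Ax\|^2\le1.1\|x\|^2$ for $x\in\operatorname{range}(X)$.

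**Assumption 2.2 (Initialization).** All initial entries are independent centered Gaussians, with variance $1/m$ in $W_1$ and $1/d_w$ in the other layers.

Write $\rho=1-\eta\lambda$. We always take $\rho\in(0,1]$ and $\rho^L\ge1/2$, so one step of decay removes at most half of the output. Define

$$\alpha=\eta\sigma_1^2\,\big(1+(L-1)N\big)/\rho .$$

The top eigenvalue of the initial tangent kernel is close to $\sigma_1^2(1+(L-1)N)$. Hence $\alpha\approx2$ is the classical stability threshold.

A run **succeeds at time $T$** if

$$\operatorname{on}(t)\le\gamma\quad\text{for all }T/2\le t\le T,\qquad\text{and}\qquad\operatorname{off}(T)\le\varepsilon .$$

The guarantee in [1] has this form. It measures reconstruction by $\|W_{L:1}Y-X\|_F/\|X\|_F$, which agrees with $\operatorname{on}(t)$ up to a factor depending only on $s$ and $\kappa$.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let $0<\gamma,\varepsilon\le1/Q$. Define*

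$$T_\star=\frac{\kappa^2}{\gamma}\cdot\begin{cases}L\,N\,\log(1/\varepsilon), & Q\le N\le\varepsilon^{-2}/Q\quad\text{(moderate width)},\\[4pt] \bar\varepsilon^{\,-(2-2/L)}\log(1/\bar\varepsilon), & N\ge Q\varepsilon^{-2}\quad\text{(large width)}.\end{cases}$$

1. *For every $(\eta,\lambda)$ with $\alpha\le1.9$ and every $T\le cT_\star$, with high probability (GD) does not succeed at time $T$.*
2. *For some $(\eta,\lambda)$ with $\alpha=1$ and some $T\lesssim T_\star$, with high probability (GD) succeeds at time $T$.*

The theorem holds for every data set satisfying Assumption 2.1. With $\gamma=\varepsilon$ and large width, the exponent of $1/\varepsilon$ is $3-2/L$. It equals $2$ at depth two and approaches $3$ as the depth grows, whereas ridge regression has exponent $1$.

The dependence on width is not monotone. The cost grows linearly until $d_w$ is of order $m/\varepsilon^2$. It then falls by a factor $\Theta(\varepsilon^{-2/L})$ while the width changes by only a constant factor.

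**Remark 2.4.** The lower bound also holds when $T$ is chosen by observing the training residuals (see Lemma 4.6). A union bound covers all $T\le cT_\star$ at once, with failure probability $O(T_\star e^{-cm})$. The bound concerns sustained accuracy: we do not rule out a dip of $\operatorname{on}(t)$ at an isolated iteration.

The next result shows why depth can look beneficial in experiments.

**Theorem 2.5.** *Let Assumptions 2.1 and 2.2 hold, with $N\ge Q$, $\alpha\le1.9$ and $\lambda\le\sigma_1^2/Q$. For each $t\ge0$, with high probability,*

$$\operatorname{off}(t)=\Theta\Big(\max\big\{\rho^{Lt},\ \min\{\sqrt{m/d_w},\ \rho^t\}\big\}\Big).$$

The error first decays $L$ times faster than in a one-layer model with the same $(\eta,\lambda)$. It then stays at the level $\sqrt{m/d_w}$ until the one-layer model has caught up, after which the two decay at the same rate. Theorem 2.3 shows that the early advantage is reversed once each depth is tuned to the same reconstruction error.

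## 3 Robustness to noisy test data

Let $x\in\operatorname{range}(X)$ and $y=Ax+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I)$. For a fixed map $W$,

$$\mathbb E\|Wy-x\|^2=\|WAx-x\|^2+\sigma^2\|WP\|_F^2+\sigma^2\|WP^\perp\|_F^2 .$$

For an accurate map the middle term is of order $\sigma^2s$, as it is for the oracle. Matching the oracle thus requires $\|WP^\perp\|_F^2\lesssim s$.

**Corollary 3.1.** *Let Assumptions 2.1 and 2.2 hold, with $m\ge Q$, $d_w\ge Qm^2$ and $\gamma\le1/Q$. In the definition of success, replace $\operatorname{off}(T)\le\varepsilon$ by $\|W_{L:1}(T)P^\perp\|_F^2\le s$. Then both parts of Theorem 2.3 hold with*

$$T_\star=\kappa^2\gamma^{-1}(d/s)^{1-1/L}\log(d/s).$$

*Proof.* Since $\|W_{L:1}P^\perp\|_F\le\sqrt m\operatorname{off}$, the upper bound is Theorem 2.3 with $\varepsilon=\sqrt{s/m}$.

For the lower bound we use the early and late times of Section 4.3. If $T$ is early, Lemma 4.6 and Proposition 4.8 give $\operatorname{off}(T)\le6r\rho^{LT}$ and $\|W_{L:1}(T)P^\perp\|_F\ge\sqrt d\,\rho^{LT}/6$. If $T$ is late, Lemma 4.6 and Proposition 4.10 give $\operatorname{off}(T)=O(N^{-1/2})$. In both cases the Frobenius condition implies $\operatorname{off}(T)\le36\sqrt{s/m}$, and Theorem 2.3 applies after enlarging $Q$. ∎

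## 4 Generalization of main result and proof

Now give layer $\ell$ its own step size $\eta_\ell>0$ and decay factor $\rho_\ell=1-\eta_\ell\lambda_\ell\in(0,1]$, with $q:=\prod_\ell\rho_\ell\ge1/2$. Define

$$\alpha_1=\frac{\eta_1\sigma_1^2}{\rho_1},\qquad \alpha_\ell=\frac{N\eta_\ell\sigma_1^2}{\rho_\ell}\quad(\ell\ge2),\qquad \alpha=\sum_\ell\alpha_\ell .$$

Write $\rho_\ell=q^{\beta_\ell}$ for a probability vector $\beta$, so that $\beta_\ell$ is the share of the decay carried by layer $\ell$. Put

$$\psi=\sum_\ell\alpha_\ell\,\bar\varepsilon^{\,2-2\beta_\ell},\qquad T_\psi=\frac{\kappa^2\log(1/\bar\varepsilon)}{\gamma\psi}.$$

We drop the restriction on the step size and ask only that the error not blow up. A run is **$K$-bounded** if $\operatorname{on}(t)\le K\operatorname{on}(0)$ for all $t\le T$.

**Theorem 4.1 (Arbitrary step sizes).** *Let Assumptions 2.1 and 2.2 hold, with $K\ge1$, $N\ge Q$ and $\gamma,\varepsilon\le1/Q$. Fix any hyperparameters and any $T$. With high probability, a $K$-bounded run that succeeds at time $T$ has $\alpha\lesssim K$ and satisfies the following.*

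*(a) If the iteration is (GD) and $(\gamma^{-1}\log(1/\varepsilon))^{4L}\le N\le\varepsilon^{-2}/Q$, then $T\gtrsim T_\star/K$.*

*(b) If $N\ge\gamma^{-2}\varepsilon^{-9}$, then $T\gtrsim T_\psi$.*

*Part (b) is tight. At such widths, for any $(\alpha_\ell)$ with $\alpha\le1.9$ and any $\beta$, some $q$ gives success at a time $T\lesssim T_\psi$ with high probability.*

For (GD) we have $\beta_\ell=1/L$, so (b) again gives $T\gtrsim T_\star/K$. For any layerwise tuning, (b) gives a polynomial price $\bar\varepsilon^{\,-2(1-\max_\ell\beta_\ell)}$. It disappears only if a single layer carries almost all of the decay.

**Remark 4.2 (Consequences for [1]).** Fix the data and a small $\gamma$, and let $d_w$ grow. The proof in [1] reaches off-subspace error of order $d_w^{-3/2}$. By (a), plain (GD) needs $T\gtrsim L\kappa^2N\log(d_w)/(K\gamma)$ for this target, whatever its step size. The theorem of [1] must therefore be read as a statement about the rescaled iteration.

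For that iteration, $\rho_1=1-\eta\lambda/m$ and $\rho_\ell=1-\eta\lambda/d_w$ for $\ell\ge2$. Thus $\alpha_1\le2\alpha/L$, and concavity of the logarithm gives $\beta_\ell\le1/N$ for $\ell\ge2$. Hence $\psi\le2\alpha/L+\alpha\bar\varepsilon\lesssim K/L$. Part (b) with $\varepsilon=N^{-1/10}$ gives

$$T\gtrsim L\kappa^2\log(N)/(K\gamma).$$

This matches (1) in $L$, $\gamma$ and $d_w$.

The rest of this section proves Theorems 2.3, 2.5 and 4.1.

### 4.1 Preliminary derivations

By rescaling the data and the hyperparameters, assume $\sigma_1=1$. Let $U\in\mathbb R^{m\times s}$ hold the left singular vectors of $Y$, and let $\Sigma=\operatorname{diag}(\sigma_i)$. Put

$$V_1=W_1U,\quad V_\ell=W_\ell\ (\ell\ge2),\quad F=V_{L:1},\quad M=W_\star U,\quad E=F-M,\quad Z=E\Sigma^2 .$$

Then $\operatorname{on}(t)=\|E_t\|$. Since $W_\star Ax=x$ on $\operatorname{range}(X)$, the singular values of $M$ lie in $[0.95,1.06]$. The data term of the loss is $\phi=\frac12\|E\Sigma\|_F^2$, and the iteration becomes

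$$V_\ell(t+1)=\rho_\ell(V_\ell-h_\ell G_\ell),\qquad G_\ell=V_{L:\ell+1}^\top ZV_{\ell-1:1}^\top,\qquad h_\ell=\eta_\ell/\rho_\ell,$$

together with $W_1(t)P^\perp=\rho_1^tW_1(0)P^\perp$.

Let $F'=(V_L-h_LG_L)\cdots(V_1-h_1G_1)$, and define $E'$ and $\phi'$ from $F'$. Then

$$F_{t+1}=qF_t',\qquad E_{t+1}=qE_t'-(1-q)M. \tag{2}$$

The first-order part of $F-F'$ is

$$\mathcal K(Z)=\sum_\ell h_\ell\,V_{L:\ell+1}V_{L:\ell+1}^\top\,Z\,V_{\ell-1:1}^\top V_{\ell-1:1},$$

and we set $g=\langle Z,\mathcal K(Z)\rangle=\sum_\ell h_\ell\|G_\ell\|_F^2$.

**Lemma 4.3 (One step).** *Suppose $\|V_\ell\|\le v_\ell$. Put $p=\prod_\ell v_\ell$ and $\bar k=\sum_\ell h_\ell p^2/v_\ell^2$, and assume $\bar k\|Z\|\le p$. Then*

$$g\le\bar k\|Z\|_F^2,\qquad \|F'-F\|\le2\sqrt{\bar kg},\qquad \|F'-F+\mathcal K(Z)\|\le\bar kg/p .$$

*Proof.* In both operator and Frobenius norm, $G_\ell$ is at most $p/v_\ell$ times $Z$. This gives the first bound, and shows that $x=\sum_\ell h_\ell\|G_\ell\|/v_\ell\le1$. Expanding the product bounds the other two norms by $p(e^x-1)\le2px$ and $p(e^x-1-x)\le px^2$. By Cauchy–Schwarz, $(px)^2\le\bar kg$. ∎

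For $0\le k\le1.9$ we have $\|I-k\Sigma^2\|\le1-k/(19\kappa^2)$. So if $F_t'=F_t-kZ_t+R$ with $\|R\|\le k\|E_t\|/(40\kappa^2)$, then

$$\|E_{t+1}\|\le q\Big(1-\frac{k}{40\kappa^2}\Big)\|E_t\|+1.06(1-q). \tag{3}$$

Our lower bounds use the following observation, which says that the gradient must replace whatever the decay removes.

**Lemma 4.4.** *Let $\theta\in[1/2,1)$ and $\theta^T\le4^{-4}$, and let $j$ be the least integer with $\theta^j\le1/2$. Then $j\le T/4$, and $\theta^t\le4\theta^T$ for $t\ge T-j$. If vectors $z_{T-j},\dots,z_T$ have norms in $[0.9,1.1]$ and satisfy $\|z_{t+1}-\theta z_t\|\le\zeta$, then $1-\theta\le3\zeta$.*

*Proof.* The first two claims follow from $\theta^j>1/4$. Unrolling the recursion gives $0.9\le0.55+\zeta/(1-\theta)$. ∎

We also use $1-\theta\le\log(1/\theta)\le2(1-\theta)$ on this range.

### 4.2 Properties at initialization

Let $\hat V_1=V_1/\sqrt N$ and $\hat V_\ell=V_\ell$ for $\ell\ge2$. All these matrices start with $\mathcal N(0,1/d_w)$ entries, and

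$$\hat V_\ell(t+1)=\rho_\ell\Big(\hat V_\ell-\frac{\alpha_\ell}{\sqrt N}\,\hat V_{L:\ell+1}^\top Z\hat V_{\ell-1:1}^\top\Big). \tag{4}$$

The next three lemmas are proved in Appendix A. We work on their events from now on.

**Lemma 4.5.** *With high probability, the following hold at time $0$.*

1. *$\|\hat V_\ell\|\le3$ for all $\ell$.*
2. *For $1\le\ell<L$, both $\hat V_{\ell:1}^\top\hat V_{\ell:1}$ and $\hat V_{L:\ell+1}\hat V_{L:\ell+1}^\top$ equal $I+O(N^{-1/2})$.*
3. *$r/3\le\|E_0e_1\|\le\|E_0\|\le5r$.*
4. *$\|\hat V_{j:1}^\top\hat V_{j:i+1}\hat V_{L:i+1}^\top\|=O(N^{-1/2})$ for $1\le i\le j<L$.*

**Lemma 4.6 (Off-subspace error).** *Let $t$ be fixed, or any function of $(V_\ell(0))_\ell$, and put $B=\rho_1^tV_{L:2}(t)$. With high probability,*

$$\max\Big\{\frac{\|B\|}3,\ \frac{r\,\sigma_d(B)}2\Big\}\le\operatorname{off}(t)\le3r\|B\|,\qquad \|W_{L:1}(t)P^\perp\|_F\ge\frac{\sqrt d\,\sigma_d(B)}3 .$$

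**Lemma 4.7 (The first step).** *Fix any hyperparameters. With high probability, $\|E_1\|\le K\|E_0\|$ implies $\alpha\lesssim K$.*

By Lemma 4.5(3), no run succeeds at $T=0$. So Lemma 4.7 proves the first assertion of Theorem 4.1.

If every layer merely decayed, $\mathcal K$ would be close to multiplication by

$$k_t=\sum_\ell\alpha_\ell\,(q^t)^{2-2\beta_\ell}.$$

### 4.3 Step 1: The network follows its damped initialization

In Steps 1–3 the iteration is (GD). Write $u_t=\rho^t$ and $h=\eta/\rho$, so that $q^t=u_t^L$, $k_t=\alpha u_t^{2L-2}$ and $\eta\le h\le2\alpha/(LN)$. For a constant $\Lambda\ge1$ chosen below, call $t$ **early** if $q^t\sqrt N\ge\Lambda$, and **late** otherwise.

**Proposition 4.8.** *There is $\Lambda=O(1)$ with the following property. If $\alpha\le1.9$ and $t$ is early, then $\|E_t\|\le5r$, $g_t=O(k_t\phi_t)$, and*

$$F_t'=F_t-k_tZ_t+R_t,\qquad \|R_t\|_F\le k_t\|E_t\|/(40\kappa^3).$$

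*Moreover, all $d$ singular values of $u_tV_{L:2}(t)$ lie in $[q^t/2,\,2q^t]$.*

*Proof.* Put $C_1=250\cdot4^{L-1}r\kappa^2$. We show by induction over early times that

$$\|E_t\|\le5r,\qquad \|\hat V_\ell(t)/u_t-\hat V_\ell(0)\|\le C_1/(q^t\sqrt N). \tag{5}$$

The implicit constants in this proof do not depend on $\Lambda$.

*Consequences of (5).* If $\Lambda\ge C_1$, then $\|\hat V_\ell(t)\|\le4u_t$. For large $\Lambda$, Lemma 4.3 applies with $p=4^Lq^t\sqrt N\ge\Lambda$ and $\bar k=16^{L-1}k_t$. It gives the bound on $g_t$ and a remainder $O(k_t\|E_t\|/\Lambda)$. By (5) and Lemma 4.5(2),

$$\|\mathcal K(Z_t)-k_tZ_t\|=O(\Lambda^{-1}+N^{-1/2})\,k_t\|E_t\|.$$

Likewise, the singular values of $V_{L:2}(t)/u_t^{L-1}$ are $1+O(\Lambda^{-1}+N^{-1/2})$. All conclusions at time $t$ follow once $\Lambda$ and $N$ are large.

*Inductive step.* Inequality (3) now holds at each time $j\le t$, and gives $\|E_{t+1}\|\le5r$. Dividing it by $q^{j+1}$ and summing over $j$ gives

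$$\sum_{j\le t}k_jq^{-j}\|E_j\|\le40\kappa^2\big(5r+1.06\,q^{-t-1}\big)\le250\,r\kappa^2q^{-t-1}.$$

By (4), step $j$ changes $\hat V_\ell/u$ by at most $4^{L-1}k_jq^{-j}\|E_j\|/\sqrt N$. Summing these changes proves (5) at time $t+1$. ∎

### 4.4 Step 2: Imbalances control the late phase

At late times the weights need not be close to their damped initialization. We use instead the imbalances $D_\ell=V_{\ell+1}^\top V_{\ell+1}-V_\ell V_\ell^\top$. Since $V_{\ell+1}^\top G_{\ell+1}=G_\ell V_\ell^\top$,

$$D_\ell(t+1)=\rho^2D_\ell(t)+\eta^2\big(G_{\ell+1}^\top G_{\ell+1}-G_\ell G_\ell^\top\big).$$

Therefore, for every step size,

$$\|D_\ell(t)-u_t^2D_\ell(0)\|\le\omega_t,\qquad\text{where }\omega_0=0,\quad\omega_{t+1}=\rho^2\omega_t+\eta g_t. \tag{6}$$

Define

$$a_t=\max\{1,u_t\sqrt N\},\qquad b_t=\max\{u_t,a_t^{-1/(L-1)}\}.$$

These satisfy $N^{-1/(2L)}\le b_t\le1$ and $a_tb_t^{L-1}=\max\{1,q^t\sqrt N\}$.

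The following lemma, proved in Appendix A, produces the plateau in Theorem 2.5. As long as the first layer remembers its large initial norm, the other layers must be small.

**Lemma 4.9.** *Suppose $\|F_t\|=O(1)$, and let $b\ge\max\{b_t,\sqrt{\omega_t}\}$. Then $\|V_1(t)\|=O(a_t+b)$, and $\|V_\ell(t)\|=O(b)$ for $\ell\ge2$.*

*If moreover $\|E_t\|$, $u_t\sqrt N$ and $\omega_t$ are all $o(1)$, then for $1\le\ell<L$,*

$$V_{\ell:1}^\top V_{\ell:1}=(M^\top M)^{\ell/L}+o(1),\qquad V_{L:\ell+1}V_{L:\ell+1}^\top=(MM^\top)^{1-\ell/L}+o(1). \tag{7}$$

**Proposition 4.10.** *Let $\alpha\le1.9$, with no further condition on $\lambda$. There is $c_1=\Omega(1)$ such that $\phi_t'\le\phi_t-c_1g_t$ and $\omega_t=O(1/N)$ for all $t$. At late times,*

$$\|V_1\|=O(a_t),\quad \|V_{L:2}\|=O(1/a_t),\quad \|V_L\|=O(1),\quad \|F_t'-F_t\|=O(\alpha N^{1/L-1}\|E_t\|).$$

*Proof.* At early times, Proposition 4.8 and $\|E\|\le\kappa\|E\Sigma\|_F$ give $\phi_t'\le(1-k_t/(40\kappa^2))\phi_t$. Since $g_t=O(k_t\phi_t)$, the descent inequality holds there with some $c_1=\Omega(1)$. Take $c_1\le1/2$.

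Put $\bar\phi=13r^2s$ and $\nu=2\eta/c_1$. We prove by induction that

$$\phi_t\le\bar\phi,\qquad \omega_t+\nu\phi_t\le(L+1)\nu\bar\phi. \tag{8}$$

This holds at $t=0$. It implies $\|F_t\|=O(1)$ and $\omega_t=O(1/N)$, so $\omega_t\le b_t^2$.

*Descent at late times.* Lemma 4.9 with $b=b_t$ gives the three bounds on the layers. Lemma 4.3 then applies with $p=\Theta(1)$ and $\bar k=O(h/b_t^2)=O(\alpha N^{1/L-1})=o(1)$. It gives the bound on $F'-F$, and

$$\phi'=\phi+\langle Z,F'-F\rangle+\tfrac12\|(F'-F)\Sigma\|_F^2=\phi-g+O(\bar kg)\le\phi-g/2 .$$

*Inductive step.* By (2), convexity and $\frac12\|M\Sigma\|_F^2\le\bar\phi$,

$$\phi_{t+1}\le q(\phi_t-c_1g_t)+(1-q)\bar\phi\le\bar\phi .$$

Since $q\ge1/2$ and $1-q\le L(1-\rho^2)$, combining this with (6) gives

$$\omega_{t+1}+\nu\phi_{t+1}\le\rho^2(\omega_t+\nu\phi_t)+(1-\rho^2)(L+1)\nu\bar\phi .$$

This proves (8) at time $t+1$. ∎

**Lemma 4.11.** *If $\alpha\le1.9$ and $\lambda\le1/Q$, then $\|E_t\|=O(\lambda)$ at every late time.*

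*Proof.* At early times, $k_t\ge h(q^t\sqrt N)^2\ge\eta$. Also $1-q\le L\eta\lambda$. The first late time $t_1$ has $q^{t_1}\le1/2$, so $t_1=\Omega(1/(\eta\lambda))$. By (3),

$$\|E_{t_1}\|\le5re^{-\Omega(1/\lambda)}+O(\lambda)=O(\lambda).$$

At a late time with $\|E_t\|\le1/2$, we have $\sigma_s(V_{L-1:1})\ge\sigma_s(F)/\|V_L\|=\Omega(1)$. Hence $g_t\ge h\|G_L\|_F^2=\Omega(\eta\phi_t)$. The descent inequality and (2) now give

$$\|E_{t+1}\Sigma\|_F\le(1-\Omega(\eta))\|E_t\Sigma\|_F+O(\eta\lambda).$$

By induction the error stays $O(\lambda)$, and in particular below $1/2$. ∎

*Proof of Theorem 2.5.* At early times, Proposition 4.8 and Lemma 4.6 give $\operatorname{off}(t)=\Theta(q^t)$, and $q^t\ge N^{-1/2}$.

At late times, Lemma 4.11 gives $\|V_{L:2}\|\ge\|F\|/\|V_1\|=\Omega(1/a_t)$, which matches the upper bound in Proposition 4.10. Thus $\operatorname{off}(t)=\Theta(u_t/a_t)=\Theta(\min\{u_t,N^{-1/2}\})$. At such times $q^t\le\min\{u_t,\Lambda N^{-1/2}\}$, so this is the claimed formula. ∎

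### 4.5 Step 3: Moderate width

Here $Q\le N\le\varepsilon^{-2}/Q$, so $\varepsilon\sqrt N=o(1)$. For both lower bounds we show that success at time $T$ implies

$$u_T\le\sqrt\varepsilon\qquad\text{and}\qquad\lambda\le4\gamma/\kappa^2. \tag{9}$$

This suffices, because then $T\ge\log(1/\varepsilon)/(4\eta\lambda)\gtrsim T_\star/\alpha$.

Success gives $\|V_{L:2}(T)\|\,\|V_1(T)\|\ge0.9$. So by Lemma 4.6,

$$u_T\le4\varepsilon\|V_1(T)\|. \tag{10}$$

**Lemma 4.12.** *If a run succeeds at time $T$ and $\omega_t=o(1)$ on $[3T/4,T]$, then (9) holds.*

*Proof.* Lemma 4.9 with $b=1$ and (10) give $u_T=O(\varepsilon+\varepsilon\sqrt Nu_T)$. Hence $u_T=O(\varepsilon)$.

On the window of Lemma 4.4 with $\theta=\rho$, we thus have $u_t\sqrt N=o(1)$, so (7) holds there. In particular $\|V_{L:2}\|\le1.1$, and the vectors $z_t=V_1(t)e_s$ have norms in $[0.9,1.1]$. They satisfy

$$\|z_{t+1}-\rho z_t\|=\eta\|V_{L:2}^\top E_t\Sigma^2e_s\|\le1.1\,\eta\gamma/\kappa^2 .$$

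Lemma 4.4 gives $\lambda\le3.3\gamma/\kappa^2$. ∎

Together with Proposition 4.10, this proves Theorem 2.3(1) at moderate width.

*Proof of Theorem 4.1(a).* Large steps may cause sustained oscillations, so Proposition 4.10 is unavailable. We may assume $T\le T_\star$. Put $\chi=\gamma^{-1}\log(1/\varepsilon)$. By Lemma 4.7, $h=O(1/N)$ and $\eta T=O(\chi)$. By hypothesis, $\chi\le N^{1/(4L)}\le\varepsilon^{-1/4}$.

Suppose $t<T$ and $\omega_t\le N^{1/(3L)}$. Since the run is $K$-bounded, Lemma 4.9 applies with $b=N^{1/(6L)}$. In Lemma 4.3 we can then take $p=\Theta(\sqrt Nb^{L-1})=O(N^{2/3})$ and $\bar k=O(p^2/N)$. Thus $\bar k/p=o(1)$, and the remainder is $O(p^3N^{-2}\|E_t\|^2)=O(\|E_t\|^2)$. Taking the inner product with $Z_t$ and using (2),

$$g_t=O\big(\|E_t\|\,(\|E_t\|+\|E_{t+1}\|+\eta\lambda)\big). \tag{11}$$

In particular $g_t=O(1)$. By induction, $\omega_t=O(\chi)\le N^{1/(3L)}$ for all $t\le T$.

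Lemma 4.9 with $b=\Theta(\sqrt\chi)$ and (10) now give $u_T=O(\varepsilon\sqrt\chi)=O(\varepsilon^{7/8})$. This is the first half of (9).

Suppose the second half fails, so that $\lambda>4\gamma/\kappa^2$. Use (11) on $[T/2,T]$, where $\|E_t\|\le\gamma$. For $t\in[3T/4,T]$, recursion (6) gives

$$\omega_t=O(\sqrt{u_T}\,\chi)+O(\gamma^2/\lambda+\gamma\eta)=O(\varepsilon^{3/16}+\gamma)=o(1).$$

Lemma 4.12 then gives $\lambda\le4\gamma/\kappa^2$, a contradiction. ∎

*Proof of Theorem 2.3(2) at moderate width.* Take $\lambda=\gamma/(2\kappa^2)$ and $\alpha=1$, so that $\eta\asymp1/(LN)$. Let $t_2$ be the first time with $u_{t_2}\le\varepsilon$, and set $T=4t_2\lesssim T_\star$.

Every $t\ge t_2$ is late, so $\|E_t\|=O(\lambda)$ and (7) holds. In particular $\operatorname{off}(T)=O(\varepsilon^4)\le\varepsilon$. It remains to identify the constant in the reconstruction error. Define

$$\mathcal K_\star(Z)=\sum_{\ell=1}^L(MM^\top)^{1-\ell/L}Z(M^\top M)^{(\ell-1)/L},\qquad E_\star=-\lambda M(M^\top M)^{1/L-1}\Sigma^{-2}.$$

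Then $\mathcal K_\star(E_\star\Sigma^2)=-L\lambda M$ and $\|E_\star\|\le\lambda\kappa^2/0.95\le0.53\gamma$. For $t\ge t_2$, by (2), (7) and Lemma 4.3,

$$E_{t+1}=E_t-\eta\,\mathcal K_\star\big((E_t-E_\star)\Sigma^2\big)+o(\eta\lambda).$$

The map $J\mapsto\mathcal K_\star(J\Sigma)\Sigma$ is self-adjoint for the Frobenius inner product. Its spectrum lies in $[\Omega(1),O(1)]$, because every summand is positive semidefinite and the summand $\ell=L$ is uniformly positive definite. Therefore

$$\|(E_t-E_\star)\Sigma\|_F\le O(\lambda)\,e^{-\Omega(\eta(t-t_2))}+o(\lambda).$$

Since $\eta t_2\ge1/\lambda\ge Q$, the right side is $o(\lambda)$ for $t\ge2t_2$. Hence $\|E_t\|\le\gamma$ for all $t\ge T/2$. ∎

### 4.6 Step 4: Large width

We return to layerwise hyperparameters. The remaining claims follow from two properties of a run up to time $T$.

- **(W1)** For $t<T$, $F_t'=F_t-k_tZ_t+R_t$ with $\|R_t\|\le\max\{k_t,\psi/144\}\,\|E_t\|/(40\kappa^2)$.
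- **(W2)** If $q^T\ge\bar\varepsilon/12$, all $d$ singular values of $\rho_1^TV_{L:2}(T)$ lie in $[q^T/2,\,2q^T]$.

*Verification for Theorem 2.3.* Here $\psi=\alpha\bar\varepsilon^{\,2-2/L}$ and $N\ge Q\varepsilon^{-2}$. Any time with $q^t\ge\bar\varepsilon/12$ is early, so Proposition 4.8 gives (W2). It also gives (W1) at early times. At late times, $k_t$ and $\|F_t'-F_t\|/\|E_t\|$ are both $O(\alpha N^{1/L-1})=o(\psi)$, the second by Proposition 4.10. This gives (W1) there.

*Verification for Theorem 4.1.* Let $N\ge\gamma^{-2}\varepsilon^{-9}$, $\alpha=O(1)$ and $T=O(T_\psi)$. We show that (W1) and (W2) hold for as long as $\|E_t\|=O(1)$. Note that $\psi\ge\alpha\bar\varepsilon^2$. By induction on (4), $\|\hat V_\ell(t)\|\le4$ and

$$\|\hat V_\ell(t)-\rho_\ell^t\hat V_\ell(0)\|=O(\alpha T/\sqrt N)=O\big(\varepsilon^{5/2}\log(1/\varepsilon)\big)=o(\varepsilon^2).$$

With Lemma 4.5(2), this gives (W2) and $\|\mathcal K(Z_t)-k_tZ_t\|=o(\psi)\|E_t\|$. Lemma 4.3 applies with $p=\Theta(\sqrt N)$ and $\bar k=O(\alpha)$, and its remainder is also $o(\psi)\|E_t\|$. This gives (W1).

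*Lower bounds.* In Theorem 4.1(b) we may assume $T\le T_\psi$, so (W1) and (W2) hold in both settings. Suppose the run succeeds at time $T$. By (W2) and Lemma 4.6, $q^T\le4\bar\varepsilon$.

On the window of Lemma 4.4 with $\theta=q$, we have $q^t\le16\bar\varepsilon$, and so $k_t\le256\psi$. The vectors $z_t=F_te_s$ have norms in $[0.9,1.1]$. By (W1) they satisfy $\|z_{t+1}-qz_t\|\le263\,\psi\gamma/\kappa^2$. Hence $1-q\lesssim\psi\gamma/\kappa^2$, and

$$T\ge\frac{\log(1/(4\bar\varepsilon))}{2(1-q)}\gtrsim T_\psi .$$

For (GD) we have $T_\psi=T_\star/\alpha$. This proves Theorem 4.1(b) and Theorem 2.3(1).

*Upper bounds.* Given $(\alpha_\ell)$ with $\alpha\le1.9$ and $\beta$, choose $1-q=10^{-5}\psi\gamma/\kappa^2$. Let $T$ be the least integer with $q^T\le\bar\varepsilon/6$. Then $2/(1-q)\le T\lesssim T_\psi$.

For $t\le T$ we have $q^t\ge\bar\varepsilon/12$, so $k_t\ge\psi/144$. By induction, (W1) and (3) give $\|E_t\|\le5r$ and

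$$\|E_t\|\le5r\exp\Big(-\frac{t\psi}{5760\,\kappa^2}\Big)+0.07\gamma .$$

For $t\ge T/2$, the first term is at most $5re^{-17/\gamma}\le\gamma/2$. By (W2) and Lemma 4.6, $\operatorname{off}(T)\le6rq^T\le\varepsilon$. This completes the proofs of Theorems 2.3 and 4.1. ∎

## 5 Conclusions and future directions

*Cost of depth.* In a wide network with uniform weight decay, shrinking the initial map by a factor $\varepsilon$ shrinks the kernel by $\varepsilon^{2-2/L}$. The decay must be slow enough for this weakened kernel to maintain the fit. Concentrating the decay on one layer avoids the loss, because that layer's own gradient is unaffected. The rescaled iteration of [1] does exactly this.

*Beyond constant hyperparameters.* Our lower bounds do not cover schedules, momentum or adaptive methods. We also have not treated widths below $Qm$ or the constant-factor window around $m/\varepsilon^2$, and we have not optimized $Q$. The kernel equation of [2] is not specific to linear networks, so it is natural to ask whether the exponent $3-2/L$ persists for wide ReLU networks.

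## Appendix A: Supplementary proofs

We use two Gaussian facts.

- The singular values of a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$, with probability at least $1-2e^{-x^2/2}$ [13, Corollary 5.35]. We take $x=\sqrt m$.
- For a standard Gaussian $z\in\mathbb R^k$ and any fixed $v$, we have $\mathbb P(\|z+v\|\le\sqrt k/2)\le e^{-ck}$. This small-ball bound follows from Anderson's inequality and the chi-square lower tail.

### A.1 Proofs of properties at initialization

*Proof of Lemma 4.5.* Part 1 is the first fact. For part 2, condition on the earlier layers and apply that fact to $\hat V_\ell$ restricted to $\operatorname{range}(\hat V_{\ell-1:1})$. Then do the same for the transposes, starting from the last layer.

For part 3, condition on $\hat V_{L-1:1}$. Then $F_0$ is $m^{-1/2}$ times a standard Gaussian $d\times s$ matrix times $I+o(1)$, and the two facts give the two bounds.

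The matrix in part 4 is $C\hat V_L^\top$, where $C$ has $s$ rows, has norm $O(1)$, and is independent of $\hat V_L$. Its norm is therefore $O(\sqrt{d/d_w})$. ∎

*Proof of Lemma 4.6.* The matrices $V_\ell(t)$ depend only on $(V_\ell(0))_\ell$, which is independent of $W_1(0)P^\perp$. Conditionally on $B$, the matrix $W_{L:1}(t)P^\perp$ therefore has the same singular values as $m^{-1/2}\operatorname{diag}(\sigma_i(B))\,\Gamma$, where $\Gamma$ is a standard Gaussian $d\times(m-s)$ matrix. With high probability, the first row of $\Gamma$ has norm at least $\sqrt m/3$, and

$$\sqrt d/2\le\|\Gamma\|\le3\sqrt d,\qquad\|\Gamma\|_F\ge\sqrt{dm}/3.$$

All the claims follow. ∎

*Proof of Lemma 4.7.* We must exclude cancellations among higher-order terms when the steps are very large. All matrices are taken at time $0$. Put

$$H_\ell=\hat V_{\ell:1},\qquad\Delta_\ell=\hat V_{L:\ell+1}^\top Z,\qquad\tau_\ell=\alpha_\ell/\sqrt N .$$

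Define $y_0=e_1$ and $y_\ell=(\hat V_\ell-\tau_\ell\Delta_\ell H_{\ell-1}^\top)y_{\ell-1}$. By (4), $F_1e_1=q\sqrt Ny_L$, so the hypothesis gives $\sqrt N\|y_L\|\lesssim Kr$. Let $\Pi_\ell$ and $\Pi_\ell'$ project onto the orthogonal complements of the ranges of $H_\ell$ and $\Delta_\ell$.

*New directions reach the output.* We use Gaussian conditioning, as in [14]. Reveal $H_1,\dots,H_L$, which determine $Z$, and then reveal $\Delta_{L-1},\dots,\Delta_1$. Each step is a linear observation of one layer, with coefficients already revealed. So the blocks $\Pi_\ell'\hat V_\ell\Pi_{\ell-1}$ for $2\le\ell\le L$ remain independent Gaussian blocks with their original variance, and the rest of each layer is determined.

Given also the blocks of index below $\ell$, the vector $y_\ell$ is a fixed vector plus $\|\Pi_{\ell-1}y_{\ell-1}\|\,\Pi_\ell'z/\sqrt{d_w}$, with $z$ standard Gaussian. Apply the small-ball bound on a subspace of dimension at least $d_w-2s$ when $\ell<L$, and at least $d-s$ when $\ell=L$. With high probability,

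$$\|\Pi_\ell y_\ell\|\ge\tfrac13\|\Pi_{\ell-1}y_{\ell-1}\|\quad(2\le\ell<L),\qquad \sqrt N\|y_L\|\ge\tfrac13\|\Pi_{L-1}y_{L-1}\|.$$

Hence $\|\Pi_\ell y_\ell\|=O(1)$ for $1\le\ell<L$.

*The first-order term dominates.* Unrolling the recursion gives

$$y_j=H_je_1-\sum_{i\le j}\tau_i\,\hat V_{j:i+1}\Delta_iH_{i-1}^\top y_{i-1}. \tag{12}$$

Suppose $\tau_1,\dots,\tau_{\ell-1}=O(1)$. Then $\|y_j\|=O(1)$ for $j<\ell$, and (12) with Lemma 4.5(2) and (4) gives $H_{\ell-1}^\top y_{\ell-1}=e_1+o(1)$.

If $\ell<L$, Lemma 4.5 also gives $\|\Pi_\ell\Delta_\ell e_1\|=\|E_0e_1\|+o(1)\ge r/3-o(1)$. Thus $\|\Pi_\ell y_\ell\|\ge\tau_\ell r/4-O(1)$, which forces $\tau_\ell=O(1)$.

By induction, $H_{\ell-1}^\top y_{\ell-1}=e_1+o(1)$ for every $\ell\le L$. Now (12) with $j=L$ reads

$$\sqrt Ny_L=F_0e_1-\alpha\big(E_0e_1+o(1)\big).$$

Therefore $\alpha r/4\le\|F_0\|+\sqrt N\|y_L\|\lesssim Kr$. ∎

### A.2 Proof of Lemma 4.9

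We drop the time index. If $\|V_\ell\|\le v$ for $i\le\ell\le j$ and $\|D_\ell\|\le\delta$ for $i\le\ell<j$, then

$$\begin{aligned}V_{j:i}^\top V_{j:i}&=(V_i^\top V_i)^{j-i+1}+O(\delta v^{2(j-i)}),\\ V_{j:i}V_{j:i}^\top&=(V_jV_j^\top)^{j-i+1}+O(\delta v^{2(j-i)}).\end{aligned} \tag{13}$$

The first identity follows by induction on $j-i$, replacing $(V_{i+1}^\top V_{i+1})^{j-i}$ by $(V_iV_i^\top)^{j-i}$ one factor at a time. The second is symmetric.

*Reduction to the second layer.* Put $S=V_2^\top V_2$ and $\mu=\|V_2\|$. By (6) and Lemma 4.5(1), $\|D_\ell\|\le10b^2$ for $\ell\ge2$, and

$$V_1V_1^\top=S+u^2V_1(0)V_1(0)^\top+J,\qquad\|J\|\le10b^2. \tag{14}$$

Hence $\|V_\ell\|^2\le\mu^2+10Lb^2$ for $\ell\ge2$, and $\|V_1\|^2\le\mu^2+9a^2+10b^2$. It suffices to show $\mu=O(b)$. We may assume $\mu\ge Cb$ for a large $C=O(1)$.

*The first layer feeds the top direction of the second.* Let $w$ be a top unit eigenvector of $S$. We claim that $\|V_1^\top w\|^2\gtrsim\mu^2+a^2$. By (14), $\|V_1^\top w\|^2\ge\mu^2/2$, which settles the case $a\le10\mu$.

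Otherwise $a>10Cb$. Since $b\ge a^{-1/(L-1)}$, this forces $a>1$, so $a=u\sqrt N$. Weyl's inequality in (14), with Lemma 4.5(2), gives

$$\sigma_s(V_1)^2\ge a^2/2-10b^2\ge a^2/4 .$$

Let $\Pi$ project onto $\operatorname{range}(V_1)^\perp$. Multiplying (14) by $\Pi$ on both sides gives $\mu^2\|\Pi w\|^2\le\|\Pi S\Pi\|\le10b^2$. Thus $\|(I-\Pi)w\|^2\ge1/2$ and $\|V_1^\top w\|^2\ge a^2/8$. This proves the claim.

*A large second layer would make the output large.* Apply (13) to $V_{L:2}$. For $C$ large,

$$\|F\|^2\ge\mu^{2L-2}\|V_1^\top w\|^2-O(b^2\mu^{2L-4})\|V_1\|^2\gtrsim\mu^{2L-2}(\mu^2+a^2).$$

Since $\|F\|=O(1)$, we obtain $\mu=O(a^{-1/(L-1)})=O(b)$.

*The balanced case.* Under the additional hypotheses, $a=1$ and we may take $b=1$. All layers then have norm $O(1)$, and $\|D_\ell\|\le9Nu^2+\omega=o(1)$. By (13),

$$(V_1^\top V_1)^L=M^\top M+o(1),\qquad(V_LV_L^\top)^L=MM^\top+o(1).$$

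For positive semidefinite $S_1,S_2$ and $0<\theta\le1$, we have $\|S_1^\theta-S_2^\theta\|\le\|S_1-S_2\|^\theta$ [15, Theorem X.1.1]. Taking fractional powers and applying (13) to the partial products gives (7). ∎
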